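# When Does Attention Determine Its Input? Query–Key Asymmetry Sets the Invertible Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer replaces each token by a weighted average of all tokens. We ask for which weights, and up to what context length, this averaging can be undone. Let $W$ be the query–key matrix in dimension $d\ge3$. If the symmetric part of $W$ is not positive definite, arbitrarily small inputs of at most three tokens can share an output. Otherwise, let $\alpha$ be the size of the skew part of $W$ relative to its symmetric part. We prove that the first length at which arbitrarily small inputs collide is $\Theta(1+1/\alpha)$. In particular, attention is injective near the origin at every length exactly when $W$ is symmetric positive definite. For lengths up to a small constant times $1/\alpha$, injectivity holds on a ball of universal radius, and the inverse has the optimal Hölder exponent $1/3$. Every input in this ball can be recovered to root-mean-square error $\epsilon$ with $O(d/\epsilon^2)$ forward passes, with no regularizer and no initial guess.

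## 1 Introduction

Whether the hidden states of a transformer [VSP+17] reveal its input depends on how much information attention discards. We study this question for one unmasked head without a skip connection.

**Definition 1.1 (Attention layer).** For $W\in\mathbb R^{d\times d}$ and $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, let $F(X)=F_W(X)\in\mathbb R^{d\times n}$ have columns
$$F(X)_i:=\frac{\sum_{j=1}^n e^{x_i^\top Wx_j}\,x_j}{\sum_{j=1}^n e^{x_i^\top Wx_j}}.$$
The layer with value matrix $V\in\mathbb R^{d\times d}$ outputs $B=F(X)^\top V$.

A singular $V$ loses information even for one token. We therefore take $V$ invertible, so that observing $B$ amounts to observing $F(X)$.

Deng, Song, Xie and Yang [DSXY23] propose recovering $X$ by minimizing $\|F(X)^\top V-B\|_F^2$ plus a large ridge penalty. They analyze Newton's method started near the penalized minimizer. Their theorem does not identify that minimizer with the input that produced $B$. For any method to find that input, the output must first determine it. This leads to our question:

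> *For which weights, and for how many tokens, does the output of attention determine the input?*

Some bound on the tokens is necessary: even for $W=I$, there are collisions between two-token inputs with norms about $5$ (Lemma D.5). We therefore look near the origin. By rescaling, this is the same as fixing a bounded set of inputs and raising the softmax temperature.

**Definition 1.2 (Collision length and asymmetry).** A *collision* is a pair $X\ne X'$ with $F(X)=F(X')$. The *collision length* $N(W)$ is the least $n$ for which every neighborhood of $0\in\mathbb R^{d\times n}$ contains a collision, or $\infty$ if there is no such $n$. Write $W=S+A$ with $S$ symmetric and $A$ skew. If $S\succ0$, the *asymmetry* of $W$ is
$$\alpha:=\|S^{-1/2}AS^{-1/2}\|.$$

### 1.1 Our Result

The first theorem determines the collision length of every weight matrix up to a constant factor.

**Theorem 1.3 (Informal version of Theorem E.1).** *Let $d\ge3$. If $S\not\succ0$, then $N(W)\le3$. If $S\succ0$, then*
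$$N(W)=\Theta(1+1/\alpha).$$
*In particular, $N(W)=\infty$ if and only if $W$ is symmetric positive definite.*

Thus any nonzero skew part eventually destroys injectivity, at every temperature. When $S$ is nonsingular, our constructions give an open set of ambiguous inputs, so the failure is not confined to a null set.

The second theorem gives stable and efficient recovery below the threshold. Errors are root-mean-square over tokens, in the norm defined by $S$.

**Theorem 1.4 (Informal version of Theorem E.2).** *There is an absolute constant $r>0$ such that the following holds whenever $S\succ0$ and $n\alpha\le r$. Every input with $x_i^\top Wx_i\le r^2$ for all $i$ can be recovered from its output to error $\epsilon$, either with $O(d/\epsilon^2)$ evaluations of $F$ or with $\mathrm{poly}(n,d)\log(1/\epsilon)$ real operations. Output noise of size $\nu\le1$ causes recovery error $O((d\nu)^{1/3})$, which is optimal in the worst case.*

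For symmetric positive definite $W$, this covers every context length. The tokens need not be random, distinct or well conditioned.

**Roadmap.** Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 explains the proofs. Section 5 lists what remains open. Complete proofs are in the appendix.

## 2 Related Works

**Inverting attention.** The closest work is [DSXY23], whose model we use. Kim, Papamakarios and Mnih [KPM21] and Zha et al. [ZZZ+21] invert residual blocks by modifying attention to make it a contraction, following [BGC+19]. Those arguments rely on the skip connection. Here there is none, and the Jacobian at the origin has rank $d$ out of $nd$.

**Discrete inputs.** Attention can separate sequences over a finite vocabulary [KS24, MFT24]. Nikolaou et al. [NMC+26] prove that decoder-only transformers are almost surely injective on discrete prompts, and recover prompts by a sequential search. Such results do not decide injectivity on continuous inputs. In our setting, generic weights are not injective.

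**Rank collapse and identifiability.** Dong, Cordonnier and Loukas [DCL21] show that pure attention contracts token differences cubically. Konda [Kon26] uses the cubic expansion to identify the weights from the input–output function, and notes that skew weights merge two tokens. We fix the weights and identify the input. Theorem 1.4 is a converse to cubic contraction that holds for every pair of inputs in the ball.

**Symmetric weights.** For symmetric $W$, unnormalized attention is the gradient of an interaction energy [SABP22]. The softmax denominators can be absorbed into the metric [GLPR25], and we borrow that weighting. Using a positive definite interaction to prove uniqueness is in the spirit of Lasry and Lions [LL07]. Saponati et al. [SSA+25] find that bidirectional training makes query–key matrices more symmetric.

**Tools.** Lemma A.1 bounds high Hadamard powers of a Gram matrix by low ones. Sharp bounds of this kind are due to Belton, Guillot, Khare and Putinar [BGKP16]; we give a short proof of the weaker form we need. Our algorithms are the standard projected iteration for cocoercive operators [BC17] and the ellipsoid method [GLS88].

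## 3 Preliminary

Section 3.1 gives the notation, Section 3.2 normalizes the weights, and Section 3.3 introduces the feature map of the exponential kernel.

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean norms of vectors and tensors, and for operator norms of linear maps. The symbol $\mathbb E_i$ means $\frac1n\sum_{i=1}^n$. We set
$$\|X\|_n^2:=\mathbb E_i\|x_i\|^2,\qquad \Omega_r:=\{X:\|x_i\|\le r\text{ for all }i\}.$$
For an input $X$, let $y_i:=F(X)_i$ and
$$K_{ij}:=e^{x_i^\top Wx_j},\quad Z_i:=\mathbb E_jK_{ij},\quad m:=\mathbb E_jx_j,\quad \xi_j:=x_j-m,\quad \Sigma:=\mathbb E_j\xi_j\xi_j^\top .$$
The least eigenvalue of $\Sigma$ is $\lambda(X)$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute except in Appendix D.

### 3.2 Normalized Coordinates

For invertible $M$ we have $F_W(MX)=MF_{M^\top WM}(X)$. Whenever $S\succ0$, we use $M=S^{-1/2}$ to assume
$$W=I+A,\qquad A^\top=-A,\qquad \|A\|=\alpha .$$
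Then $\|Wv\|=\|W^\top v\|\ge\|v\|$, and $\Omega_r$ is the set where all $x_i^\top Wx_i\le r^2$.

### 3.3 Feature Map

In the Hilbert space $\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}$, let $\Phi(x):=(x^{\otimes k}/\sqrt{k!})_{k\ge0}$, and let $\partial_v\Phi(x)$ be its directional derivative. On the span of these vectors, let $\Gamma$ act by $W^{\otimes k}$ in degree $k$, so that $\Gamma\Phi(x)=\Phi(Wx)$. Differentiating $\langle\Phi(x),\Gamma\Phi(x')\rangle=e^{x^\top Wx'}$ gives
$$
\begin{aligned}
\langle\Phi(x),\Gamma\partial_{v'}\Phi(x')\rangle&=e^{x^\top Wx'}\,x^\top Wv',\\
\langle\partial_v\Phi(x),\Gamma\partial_{v'}\Phi(x')\rangle&=e^{x^\top Wx'}\big(v^\top Wv'+(v^\top Wx')(x^\top Wv')\big).
\end{aligned}\tag{1}
$$
Taking $W=I$ gives the ordinary inner products.

## 4 Inverting Attention near the Origin

Section 4.1 describes the inequality behind recovery. Section 4.2 explains why it holds when $n\alpha$ is small, and Section 4.3 explains why injectivity fails when $n\alpha$ is large.

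### 4.1 Attention is Monotone after Reweighting

Near the origin, $F(X)_i=m+\Sigma W^\top x_i+\cdots$. The remainder cannot be treated as a small error: when the tokens lie close to a subspace, terms of high degree can dominate in the thin directions. We keep all degrees, and weight each token by its softmax denominator.

**Lemma 4.1 (Informal version of Lemmas B.6 and B.7).** *If $n\alpha\le r$ and $X,X'\in\Omega_r$, then*
$$\mathbb E_i\,Z_i(X)\,(x_i'-x_i)^\top W\big(F(X')_i-F(X)_i\big)\ \ge\ c\max\Big\{\frac{\|X'-X\|_n^4}{d},\ \|F(X')-F(X)\|_n^2\Big\}.$$

Along the segment from $X$ to $X'$, the derivative of this pairing is a variance plus a squared feature norm, up to errors that we control. Both terms can vanish at a single time, but their integral cannot. The first lower bound gives injectivity, and the second permits a constant step size.

### 4.2 The Degree Reached by $n$ Tokens

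The degree-$k$ part of the kernel is governed by $W^{\otimes k}$, which rotates by angles up to $k\arctan\alpha$. Positivity therefore fails in degrees beyond order $1/\alpha$. However, any linear combination of $n$ vectors $\Phi(x_i)$ has nearly all its norm in degrees $O(n)$, however much cancellation occurs. So if $n\alpha$ is small, the skew part is a small relative perturbation.

### 4.3 Collisions from Antiprisms

Conversely, alternating signs on a regular $2k$-gon cancel every degree below $k$. If $\cos(k\arctan\alpha)<0$, the alternating vector has a negative eigenvalue in the attention matrix. Now lift the vertices alternately above and below their plane, forming an antiprism. The heights contribute positively to the same eigenvalue. At one small height the two contributions cancel, and the output loses the direction of the lift.

## 5 Conclusion and Future Discussion

For small tokens, the asymmetry of the query–key matrix determines, up to constants, how long a context attention can transmit without loss.

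Several questions remain. We have not determined the best constant in $N(W)=\Theta(1+1/\alpha)$. Our radius $r$ is a small constant that we have not optimized, while the optimal radius is at most $5.1$. The classification assumes $d\ge3$, although recovery holds in every dimension. Masks, multiple heads and finite-precision arithmetic are not treated.

---

# Appendix

**Roadmap.** Appendix A controls the skew part. Appendix B proves weighted monotonicity, and Appendix C derives the algorithms. Appendix D constructs collisions. Appendix E assembles the main theorems.

## A Degree Bounds

Section A.1 bounds the degree reached by a combination of feature vectors. Section A.2 applies this bound to $\Gamma$.

### A.1 Multiplying by the Tokens

Given points $z_1,\dots,z_{n'}\in\mathbb R^d$ and tensors $u_1,\dots,u_{n'}$ of a common order, define
$$[u]^2:=\Big\|\sum_iu_i\otimes\Phi(z_i)\Big\|^2=\sum_{i,j}e^{\langle z_i,z_j\rangle}\langle u_i,u_j\rangle .$$
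For any fixed linear map $M$, Cauchy–Schwarz gives
$$\Big|\sum_{i,j}e^{\langle z_i,z_j\rangle}\langle u_i,Mv_j\rangle\Big|\le\|M\|\,[u]\,[v].\tag{2}$$

**Lemma A.1.** *If $\|z_i\|\le1/8$ for all $i$, then the family $u\otimes z=(u_i\otimes z_i)_i$ satisfies $[u\otimes z]^2\le4n'[u]^2$.*

*Proof.* Put $T_k:=\sum_iu_i\otimes z_i^{\otimes k}$ and $t_k:=\|T_k\|/\sqrt{k!}$. Then $[u]^2=\sum_kt_k^2$ and $[u\otimes z]^2=\sum_kkt_k^2$. For $0\le l<n'$, put
$$P_l:=\sum_iu_i\otimes(z_i-z_1)\otimes\cdots\otimes(z_i-z_l).$$
Expanding the differences gives $\|P_l\|\le\sum_{j\le l}\binom lj8^{j-l}\|T_j\|$.

Let $k\ge2n'$. Expand $z^{\otimes k}$ from left to right, writing the current factor as $z_{l+1}+(z-z_{l+1})$, where $l$ counts the differences already chosen. Stop expanding a branch when $l=n'$. Such a branch vanishes at every $z=z_i$. For $l<n'$, there are $\binom kl$ branches with exactly $l$ differences. Each contributes $P_l$ tensored with $k-l$ of the points, up to the order of the factors. Hence
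$$\|T_k\|\le\sum_{l<n'}\binom kl8^{l-k}\|P_l\|\le\sum_{j<n'}\binom kj4^{j-k}\|T_j\|,$$
where the second step uses $\sum_l\binom kl\binom lj=2^{k-j}\binom kj$. It follows that
$$t_k^2\le[u]^2\sum_{j<n'}\binom kj16^{j-k}\le2^{-k}[u]^2,$$
where the first step uses Cauchy–Schwarz and $\binom kj^2j!/k!\le\binom kj$, and the second uses $k-j\ge k/2$. Summing gives $\sum_kkt_k^2\le(2n'+2)[u]^2$. ∎

### A.2 Effect of the Skew Part

**Lemma A.2.** *Suppose that*

- *$W=I+A$ is normalized, $X\in\Omega_{1/10}$, and $\delta_1,\dots,\delta_n\in\mathbb R^d$;*
- *$p$ and $p'$ lie in the span of the $2n$ vectors $\Phi(x_i)$ and $\partial_{\delta_i}\Phi(x_i)$.*

*Then $|\langle p,\Gamma p'\rangle-\langle p,p'\rangle|\le(e^{8n\alpha}-1)\|p\|\|p'\|$.*

*Proof.* Approximate each derivative by a difference quotient. Since $\Phi(x)$ and $\Phi(Wx)$ are smooth, it suffices to treat $p=\sum_iu_i\Phi(z_i)$ and $p'=\sum_iv_i\Phi(z_i)$ with $2n$ points of norm at most $1/8$. In this case
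$$
\begin{aligned}
|\langle p,\Gamma p'\rangle-\langle p,p'\rangle|
&=\Big|\sum_{k\ge1}\frac1{k!}\sum_{i,j}e^{\langle z_i,z_j\rangle}\langle u_iz_i^{\otimes k},A^{\otimes k}v_jz_j^{\otimes k}\rangle\Big|\\
&\le\sum_{k\ge1}\frac{\alpha^k}{k!}[u\otimes z^{\otimes k}]\,[v\otimes z^{\otimes k}]
\le\sum_{k\ge1}\frac{(8n\alpha)^k}{k!}\|p\|\|p'\|,
\end{aligned}
$$
where the first step expands $e^{z_i^\top Az_j}$, the second is (2), and the third applies Lemma A.1 $k$ times. ∎

## B Weighted Monotonicity

Section B.1 sets up the segment between two inputs, and Section B.2 differentiates along it. Sections B.3 and B.4 bound the error terms and the main term. Section B.5 combines them.

### B.1 Definitions

**Assumption B.1.** The matrix $W=I+A$ is normalized, $n\alpha\le r$, and $X,X'\in\Omega_r$. Here $r\le1/10$ is a sufficiently small absolute constant.

The constants in $O(\cdot)$ below do not depend on $r$. Put $\delta:=X'-X$. In this appendix, $x_i,y_i,K_{ij},Z_i,m,\xi_j$ refer to the input $X+t\delta$ for $t\in[0,1]$, and a dot denotes $d/dt$. We have $\|W\|\le2$ and $\|m\|,\|y_i\|\le r$. Moreover, $K_{ij}$ and $Z_i$ are $1+O(r^2)$.

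**Definition B.2.** The weights and the size of the displacement are
$$w_i:=Z_i|_{t=0},\qquad \eta_i:=w_i/Z_i-1,\qquad \rho:=\|\mathbb E_i\delta_i\delta_i^\top\|_F.$$
The feature vectors we need are
$$g:=\mathbb E_i\,\partial_{\delta_i}\Phi(x_i),\qquad \psi_i:=\partial_{\delta_i}\Phi(x_i)-(\delta_i^\top Wy_i)\Phi(x_i).$$
The variances, the energy and its integral are
$$\beta_i^2:=\mathbb E_j(\delta_i^\top W\xi_j)^2,\qquad \beta^2:=\mathbb E_i\beta_i^2,\qquad \mathcal E:=\beta^2+\|g\|^2,\qquad J:=\int_0^1\mathcal E\,dt .$$

For every fixed vector $a$,
$$\mathbb E_{i,j}\langle\delta_i,\delta_j\rangle^2=\rho^2,\qquad \mathbb E_i\langle\delta_i,a\rangle^2\le\rho\|a\|^2.\tag{3}$$

### B.2 Derivative of the Output

**Lemma B.3.** *Under Assumption B.1:*

- **Part 1.** *For every $v\in\mathbb R^d$,*
$$Z_i\,v^\top W\dot y_i=\mathbb E_jK_{ij}\,\big(v^\top W(x_j-y_i)\big)\big(\delta_i^\top W(x_j-y_i)\big)+\big\langle\partial_v\Phi(x_i)-(v^\top Wy_i)\Phi(x_i),\Gamma g\big\rangle.$$
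- **Part 2.** $|\delta_i^\top W(y_i-m)|=O(r^2)\beta_i$.
- **Part 3.** $\|\dot y_i\|=O(\beta_i+\|g\|)$.

**Proof of Part 1.** Differentiating $Z_iy_i=\mathbb E_jK_{ij}x_j$ gives
$$Z_i\dot y_i=\mathbb E_jK_{ij}\big(\delta_j+(x_j-y_i)(\delta_i^\top Wx_j+x_i^\top W\delta_j)\big).\tag{4}$$
Since $\mathbb E_jK_{ij}(x_j-y_i)=0$, we may replace $\delta_i^\top Wx_j$ by $\delta_i^\top W(x_j-y_i)$. Multiply by $v^\top W$ and identify the remaining terms using (1).

**Proof of Part 2.** We have $y_i-m=\mathbb E_j(K_{ij}/Z_i-1)\xi_j$, and each coefficient is $O(r^2)$.

**Proof of Part 3.** Take $\|v\|=1$ in Part 1. The first term is $O(\beta_i)$ by Part 2. The second equals
$$\big\langle\partial_{W^\top v}\Phi(W^\top x_i)-(v^\top Wy_i)\Phi(W^\top x_i),\,g\big\rangle=O(\|g\|).$$
Finally, $\|\dot y_i\|\le\|W\dot y_i\|$. ∎

### B.3 Bounds for the Error Terms

**Lemma B.4.** *Under Assumption B.1, the quantity $q:=\|\mathbb E_i\,\delta_i\otimes\Phi(x_i)\|$ satisfies $q^2=O(\mathcal E)$.*

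*Proof.* Let $G_{ij}:=e^{\langle x_i,x_j\rangle}$ and $g_0:=g-\mathbb E_i\langle\delta_i,m\rangle\Phi(x_i)$. Then $\|g_0\|\le\|g\|+rq$. By (1) with $W=I$,
$$\|g_0\|^2=q^2+\mathbb E_{i,j}G_{ij}\langle\delta_i,\xi_j\rangle\langle\delta_j,\xi_i\rangle.\tag{5}$$
We compare the last term with
$$\mathbb E_{i,j}G_{ij}(\delta_i^\top W\xi_j)(\delta_j^\top W\xi_i),$$
which has absolute value at most $e^{r^2}\beta^2$ by Cauchy–Schwarz. The two differ by $\mathbb E_{i,j}G_{ij}\langle\delta_i\otimes\xi_i,M(\delta_j\otimes\xi_j)\rangle$, where
$$M(a\otimes b):=Wb\otimes W^\top a-b\otimes a,\qquad \|M\|\le2\alpha+\alpha^2\le3\alpha.$$
Lemma A.1 and $\|m\|\le r$ give $\|\mathbb E_i\,\delta_i\otimes\xi_i\otimes\Phi(x_i)\|\le(2\sqrt n+r)q\le3\sqrt n\,q$. By (2), the difference is at most $27n\alpha q^2\le27rq^2$. Now (5) yields
$$q^2\le2\|g\|^2+e^{r^2}\beta^2+(2r^2+27r)q^2 .$$
For small $r$, the last term is absorbed into the left side. ∎

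**Lemma B.5.** *Under Assumption B.1:*

- **Part 1.** $\|\mathbb E_i\psi_i-g\|=O(r)\sqrt{\mathcal E}$.
- **Part 2.** $\|\mathbb E_i\eta_i\psi_i\|=O(r)\rho$.

**Proof of Part 1.** We have
$$\|\mathbb E_i(\delta_i^\top Wy_i)\Phi(x_i)\|\le\|Wm\|\,q+O(r^2)\beta=O(r)\sqrt{\mathcal E},$$
where the first step splits $y_i=m+(y_i-m)$ and uses Part 2 of Lemma B.3, and the second uses Lemma B.4.

**Proof of Part 2.** Since $\dot Z_i=\mathbb E_jK_{ij}(\delta_i^\top Wx_j+x_i^\top W\delta_j)$, Jensen's inequality and (3) give $\mathbb E_i\dot Z_i^2=O(r^2\rho)$ at every time. Integrating gives $\mathbb E_i\eta_i^2=O(r^2\rho)$.

In the same way, $y_i=\mathbb E_j(K_{ij}/Z_i)x_j$ gives $\mathbb E_i(\delta_i^\top Wy_i)^2=O(r^2\rho)$. Hence $\|\mathbb E_i\eta_i(\delta_i^\top Wy_i)\Phi(x_i)\|=O(r^2\rho)$. For the other term of $\psi_i$,
$$
\begin{aligned}
\|\mathbb E_i\eta_i\partial_{\delta_i}\Phi(x_i)\|^2
&\le e^{r^2}\,\mathbb E_{i,j}\big(|\eta_i\eta_j\langle\delta_i,\delta_j\rangle|+\eta_j^2\langle\delta_i,x_j\rangle^2\big)\\
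&\le e^{r^2}(1+r^2)\,\rho\,\mathbb E_i\eta_i^2=O(r^2\rho^2),
\end{aligned}
$$
where the first step uses (1) and $2|ab|\le a^2+b^2$, and the second uses Cauchy–Schwarz and (3). ∎

### B.4 Lower Bounds for the Energy

**Lemma B.6.** *Under Assumption B.1:*

- **Part 1.** $J\ge\rho^2/12\ge\|\delta\|_n^4/(12d)$.
- **Part 2.** $J\ge\lambda(X)\|\delta\|_n^2/4$.
- **Part 3.** $J\ge c\|F(X')-F(X)\|_n^2$.

**Proof of Part 1.** For real $a,b$,
$$\int_0^1(a+tb)^2dt\ge\max\{a^2/4,\ b^2/12\}.\tag{6}$$
Let $\bar\delta:=\mathbb E_j\delta_j$, so that $\dot\xi_j=\delta_j-\bar\delta$. By (6),
$$12\int_0^1\beta^2dt\ \ge\ \mathbb E_{i,j}(\delta_i^\top W\delta_j)^2-\mathbb E_i(\delta_i^\top W\bar\delta)^2\ \ge\ \rho^2-\|\bar\delta\|^2 .$$
The second step holds because the matrix $(\delta_i^\top W\delta_j)$ has symmetric part $(\langle\delta_i,\delta_j\rangle)$, and $\|W^\top\delta_i\|\le4r\le1$. The degree-one component of $g$ is $\bar\delta$, so $\|g\|\ge\|\bar\delta\|$. This proves $J\ge\rho^2/12$. Finally, $\|\delta\|_n^2=\operatorname{tr}\mathbb E_i\delta_i\delta_i^\top\le\sqrt d\,\rho$.

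**Proof of Part 2.** By (6), $J\ge\frac14\beta^2|_{t=0}$. At $t=0$ we have $\beta^2=\mathbb E_i\,\delta_i^\top W\Sigma W^\top\delta_i\ge\lambda(X)\|\delta\|_n^2$.

**Proof of Part 3.** Integrate Part 3 of Lemma B.3 and apply Cauchy–Schwarz. ∎

### B.5 The Monotonicity Inequality

**Lemma B.7.** *Under Assumption B.1,*
$$\mathbb E_i\,w_i\,\delta_i^\top W\big(F(X')_i-F(X)_i\big)\ge J/2 .$$

*Proof.* Let $p:=\mathbb E_i(1+\eta_i)\psi_i$. At each time,
$$
\begin{aligned}
\mathbb E_i\,w_i\,\delta_i^\top W\dot y_i
&=\mathbb E_{i,j}(1+\eta_i)K_{ij}\big(\delta_i^\top W(x_j-y_i)\big)^2+\langle p,\Gamma g\rangle\\
&\ge(1-O(r^2))\beta^2+\langle p,\Gamma g\rangle\\
&\ge(1-O(r^2))\beta^2+\|g\|^2-\|p-g\|\|g\|-O(r)\|p\|\|g\|\\
&\ge\mathcal E-O(r)(\mathcal E+\rho^2).
\end{aligned}
$$
The first step is Part 1 of Lemma B.3 with $v=\delta_i$. The second holds because a mean square is at least the variance. The third is Lemma A.2 with $n\alpha\le r$. The fourth uses $\|p-g\|=O(r)(\sqrt{\mathcal E}+\rho)$, from Lemma B.5.

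Integrate over $t$ and use $\rho^2\le12J$. The left side of the lemma is then at least $(1-O(r))J$, which is at least $J/2$ for small $r$. ∎

From now on, $r$ is fixed.

## C Recovery Algorithms

Throughout this appendix, $W$ is normalized, $n\alpha\le r$, and $X^*\in\Omega_r$ is the unknown input.

### C.1 Projected Iteration

**Lemma C.1.** *Suppose that*

- *$\|Y-F(X^*)\|_n\le\nu\le1$, and $X_0\in\Omega_r$ is arbitrary;*
- *$\Pi$ projects each token onto the ball of radius $r$;*
- *$X_{t+1}:=\Pi\big(X_t-\tau W(F(X_t)-Y)\big)$, where $\tau>0$ is a small absolute constant.*

*Then, for $T\ge1$:*

- **Part 1.** $\|X_T-X^*\|_n=O\big(\sqrt{d/T}+(d\nu)^{1/3}\big)$.
- **Part 2.** *If $\lambda:=\lambda(X^*)>0$, then $\|X_T-X^*\|_n=O(e^{-c\lambda T}+\nu/\lambda)$.*

*Proof.* Use the fixed norm $\|U\|_w^2:=\mathbb E_iZ_i(X^*)\|u_i\|^2$. It is within a factor $2$ of $\|U\|_n^2$, and $\Pi$ is nonexpansive in it. Let $e_t:=\|X_t-X^*\|_w$. Apply Lemma B.7 and Part 3 of Lemma B.6 to the pair $(X^*,X_t)$:
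$$\big\|X_t-X^*-\tau W(F(X_t)-F(X^*))\big\|_w^2\le e_t^2-\tau J+O(\tau^2)J\le e_t^2-\tau J/2 .$$
Parts 1 and 2 of Lemma B.6 now give
$$e_{t+1}\le e_t\big(1-c\max\{e_t^2/d,\ \lambda\}\big)+C\nu .$$
Part 2 follows by summing a geometric series.

For Part 1, set $e_*:=(2Cd\nu/c)^{1/3}$. If $e_t>e_*$, then $e_{t+1}\le e_t(1-ce_t^2/(2d))$. So the error decreases, and $e_{t+1}^{-2}\ge e_t^{-2}+c/d$. If $e_t\le e_*$, then $e_{t+1}\le e_*+C\nu$. Therefore $e_T\le\max\{\sqrt{d/(cT)},\ e_*+C\nu\}$. ∎

### C.2 High Accuracy for Every Input

**Lemma C.2.** *Given $Y=F(X^*)$ and $\epsilon\in(0,1/2)$, the ellipsoid method finds $X$ with $\|X-X^*\|_n\le\epsilon$ in $O((nd)^2\log(nd/\epsilon))$ iterations. Each uses $\mathrm{poly}(n,d)$ real operations, counting exponentials and square roots as operations.*

*Proof.* Lemmas B.6 and B.7 and Cauchy–Schwarz give
$$\|X-X'\|_n^3\le Cd\,\|F(X)-F(X')\|_n\qquad(X,X'\in\Omega_r).\tag{7}$$
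It thus suffices to find $X\in\Omega_r$ with $\|F(X)-Y\|_n\le\sigma:=\epsilon^3/(Cd)$.

Start from the Frobenius ball of radius $r\sqrt n$. If the current center $X$ is outside $\Omega_r$, cut with a hyperplane separating it from $\Omega_r$. If it is inside and has residual above $\sigma$, put $v_i:=Z_i(X)W(F(X)_i-Y_i)$. Then $\|v\|_n=O(1)$, and Lemmas B.6 and B.7, applied to $(X,X^*)$, give
$$\mathbb E_i\langle v_i,x_i-x_i^*\rangle\ge c\sigma^2.$$
So the halfspace $\{U:\mathbb E_i\langle v_i,u_i-x_i\rangle\le0\}$ contains $X^*+c'\sigma^2(\Omega_r-X^*)$ for a small absolute $c'$. Cut with this halfspace.

Every cut keeps this fixed subset of $\Omega_r$, which contains a Frobenius ball of radius $c'\sigma^2r$. Each central cut multiplies the volume by at most $e^{-1/(2(nd+1))}$ [GLS88]. The iteration bound follows. ∎

## D Collisions

Section D.1 collects tools. Sections D.2 and D.3 construct collisions near the origin, and Section D.4 shows the limits of the recovery theorem. In this appendix, implicit constants may depend on $W$ and $n$.

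### D.1 Facts and Tools

**Definition D.1.** A collision $(X,X')$ is *robust* if the Jacobian of $F$ at $X'$ is nonsingular.

By the inverse function theorem, every input near $X$ then shares its output with a different input near $X'$.

**Fact D.2.** *For every $W$:*

- **Part 1.** *As $X\to0$, $F(X)_i=m+\Sigma W^\top x_i+O(\|X\|^5)$. The remainder has derivative $O(\|X\|^4)$.*
- **Part 2.** *Suppose the tokens lie in an affine subspace $\mathcal L$. If $K$ and the Jacobian of the restriction $F:\mathcal L^n\to\mathcal L^n$ are nonsingular, then the full Jacobian is nonsingular.*

*Proof.* For Part 1, expand the analytic expression $F(X)_i=m+\mathbb E_je^{x_i^\top W\xi_j}\xi_j/\mathbb E_je^{x_i^\top W\xi_j}$. For Part 2, the identity (4) holds for every $W$. Modulo the direction space of $\mathcal L$, it reads $Z_i\dot y_i\equiv\mathbb E_jK_{ij}\delta_j$. So the Jacobian is block triangular with nonsingular diagonal blocks. ∎

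### D.2 Positive Definite Symmetric Part

**Lemma D.3.** *Suppose that*

- *$d\ge3$, $S\succ0$ and $\alpha>0$;*
- *$\theta:=\arctan\alpha$ and $k:=\lfloor\pi/(2\theta)\rfloor+1$.*

*Then every neighborhood of the origin contains*

- **Part 1.** *a collision, for each $n\ge2k$;*
- **Part 2.** *a robust collision, for $n=2k$.*

**Proof of Part 1.** We have $k\ge2$ and $\pi/2<k\theta<\pi$. In normalized coordinates, $A$ has an invariant plane $U$ on which its norm is $\alpha$. Identify $U$ with $\mathbb C$ so that $W^\top z=\sec\theta\,e^{\mathrm i\theta}z$. The complement $U^\perp\ne\{0\}$ is also invariant.

Let $\omega:=e^{\mathrm i\pi/k}$. For $z\in U$ and $v\in U^\perp$, define
$$X(z,v)_j:=\omega^jz+(-1)^jv,\qquad j\in\mathbb Z/2k\mathbb Z .$$
Put $a:=|z|^2\sec\theta$ and $b:=\|v\|^2$. The score of token $j$ on token $j+l$ is $a\cos(\pi l/k-\theta)+(-1)^lb$. Define
$$f_p(a):=\frac1{2k}\sum_le^{a\cos(\pi l/k-\theta)}\omega^{pl}=\sum_{\substack{s,t\ge0\\ s-t\equiv p\ (\mathrm{mod}\ 2k)}}\frac{(a/2)^{s+t}}{s!\,t!}e^{\mathrm i(s-t)\theta}.$$
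As $a\to0$,
$$f_p=\frac{(a/2)^{|p|}}{|p|!}\big(e^{\mathrm ip\theta}+O(a)\big)\quad(|p|<k),\qquad f_k=\frac{(a/2)^k}{k!}\big(2\cos k\theta+O(a)\big).\tag{8}$$
In particular, the real number $f_k$ is negative for small $a>0$. Using $e^{(-1)^lb}=\cosh b\,(1+\omega^{kl}\tanh b)$, we obtain
$$F(X(z,v))=X\Big(\frac{f_1+f_{k+1}\tanh b}{f_0+f_k\tanh b}\,z,\ \ \frac{f_k+f_0\tanh b}{f_0+f_k\tanh b}\,v\Big).$$
For small $z\ne0$, choose $b>0$ with $\tanh b=-f_k/f_0$. Then $b=O(a^k)$, and the second argument vanishes. So all $v\in U^\perp$ with $\|v\|^2=b$ give the same output. In particular, $v$ and $-v$ collide.

For $n>2k$, append zero tokens. They leave the numerators of the other tokens unchanged and add a constant to their denominators. Their own output is the mean, which is $0$. The collision persists.

**Proof of Part 2.** The common output above is $X(\zeta,0)$, with $\zeta=z(ae^{\mathrm i\theta}/2+O(a^2))\ne0$. A flat polygon $X(z',0)$ has output $X(z'f_1(a')/f_0(a'),0)$, where $a'=|z'|^2\sec\theta$. As $|z'|$ runs from $0$ to $2|z|$, the radius of this output runs continuously from $0$ to $(8+o(1))|\zeta|$. Choosing the modulus and then the argument of $z'$ gives a collision between $X(z,v)$ and $X':=X(z',0)$.

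It remains to check the two conditions in Part 2 of Fact D.2 at $X'$. The matrix $K$ is circulant with eigenvalues $2kf_p(a')$, which are nonzero by (8).

For the restriction to $U^n$, rotate so that $z'=s>0$. Write nearby inputs as $x_j=s^3\mu+su_j$ with $\mathbb E_ju_j=0$. By Part 1 of Fact D.2, as $s\to0$ the map $s^{-3}F$ converges locally in $C^1$ to
$$(\mu,u)\mapsto\big(\mu+\Sigma(u)W^\top u_j\big)_j .$$
At $u_j=\omega^j$ we have $\Sigma=I/2$. A vector in the kernel of the derivative satisfies $\dot\mu+\dot\Sigma W^\top u_j+\frac12W^\top\dot u_j=0$ for all $j$. Averaging gives $\dot\mu=0$. With $R$ the rotation by $\theta$, it follows that $\dot u_j=-2R^{-1}\dot\Sigma Ru_j$, and hence
$$\dot\Sigma=\mathbb E_j(\dot u_ju_j^\top+u_j\dot u_j^\top)=-2R^{-1}\dot\Sigma R .$$
Taking norms gives $\dot\Sigma=0$, so $\dot u=0$. The restricted Jacobian is therefore nonsingular for small $s$. ∎

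### D.3 The Remaining Weights

**Lemma D.4.** *Let $d\ge3$ and $S\not\succ0$. Then every neighborhood of the origin contains*

- **Part 1.** *a collision with $n=2$, if $S$ is singular;*
- **Part 2.** *a robust collision with $n=3$, if $S$ is nonsingular.*

**Proof of Part 1.** If $Sv=0$ with $v\ne0$, every input $[sv,-sv]$ has zero scores and zero output.

**Proof of Part 2.** Choose $v$ with $v^\top Wv=-1$. The hyperplane $\{u:u^\top Wv=0\}$ has dimension $d-1>d/2$, so the nondegenerate form $S$ does not vanish on it. Choose $u$ in it with $u^\top Wu=\sigma\in\{\pm1\}$, and put $\kappa:=v^\top Wu$. The vectors $u,v$ are independent. For $X=[su,-su,bs^2v]$,
$$\det K=4\sinh(\sigma s^2)\big(e^{-b^2s^4}\cosh(s^2)-\cosh(\kappa bs^3)\big).$$
The last factor is $s^4(\frac12-b^2)+O(s^6)$ for $b\in[0,1]$. For small $s>0$, it therefore vanishes at some $b\in(0,1)$.

For this $b$, the input tokens are not collinear. The output tokens are collinear, because $[\mathbf 1,F(X)^\top]$ is a row rescaling of $K[\mathbf 1,X^\top]$. We will find a second preimage on the output line.

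Let $t=(1,-1,0)$ and $\bar y:=\mathbb E_iy_i$. Fact D.2 gives $\bar y=O(s^2)$ and $y_i-\bar y=\frac23\sigma s^3t_iu+O(s^4)$. So there is a vector $u'=u+O(s)$ with
$$y_i=\bar y+s^3\big(\tfrac23\sigma t_i+O(s)\big)u' .$$
Parametrize inputs on this line by $x_i'=\bar y+(s^3\mu+st_i')u'$, with $\mathbb E_it_i'=0$. Fact D.2 gives
$$F(X')_i=\bar y+s^3\big(\mu+\sigma\,\mathbb E_j[t_j'^2]\,t_i'+O(s)\big)u',$$
where the error is locally $O(s)$ in $C^1$ as a function of $(\mu,t')$. At $(0,t)$, the limiting map in parentheses has value $\frac23\sigma t$ and nonsingular derivative. Nondegenerate solutions persist under small $C^1$ perturbations. For small $s$, we thus obtain a collinear $X'$ with $F(X')=F(X)$, with distinct $t'_i$ and nonsingular restricted Jacobian.

At $X'$, the matrix $K$ is a row and column rescaling of $(e^{\gamma t_i't_j'})$, where $\gamma=s^2u'^\top Wu'\ne0$. This matrix is nonsingular, since a nonzero exponential sum with three terms has at most two real zeros. Part 2 of Fact D.2 completes the proof. ∎

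### D.4 Limits on the Radius and the Stability

**Lemma D.5.**

- **Part 1.** *For every normalized $W$, the set $\Omega_{5.1}$ contains a collision with $n=2$.*
- **Part 2.** *For $W=I$ and $n=2d$, there are nonzero inputs $X\to0$ with $\|X\|_n^3=(1+o(1))\,d\,\|F(X)-F(0)\|_n$.*

**Proof of Part 1.** Place two tokens at coordinates $a$ and $a-2s$ along a unit vector, with $s\ge0$. The first output has coordinate $a-s+s\tanh(sa)$, which is strictly increasing in $a$. Let $a(s)$ be the value that makes it $5$. Then $a(s)$ is continuous, and $5\le a(s)\le5+2se^{-10s}\le5.08$. The gap between the two outputs is
$$\gamma(s)=\frac{s\sinh(2s^2)}{\cosh(sa)\cosh(s(a-2s))}.$$
The bounds on $a$ give $\gamma(1/4)>0.009$ and $0<\gamma(1)<0.005$. Since $\gamma(0)=0$, some $s\in(0,1/4)$ has $\gamma(s)=\gamma(1)$. The inputs for $s$ and for $1$ collide.

**Proof of Part 2.** Take the tokens $\pm se_1,\dots,\pm se_d$. Then $\|X\|_n=s$ and $F(X)=\frac{\sinh(s^2)}{\cosh(s^2)+d-1}X$. Let $s\to0$. ∎

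## E Final Result

Let $r$ be the absolute constant fixed in Appendix B.

**Theorem E.1 (Formal version of Theorem 1.3).** *Let $d\ge3$.*

- **Part 1.** *If $S\not\succ0$, then $N(W)\le3$.*
- **Part 2.** *If $S\succ0$ and $\alpha>0$, then*
$$\frac r\alpha<N(W)\le\frac{\pi}{\arctan\alpha}+2 .$$
- **Part 3.** *If $S\succ0$ and $\alpha=0$, then $N(W)=\infty$.*

*When $S$ is nonsingular, the upper bounds are witnessed by robust collisions.*

*Proof.* The upper bounds are Lemmas D.3 and D.4. By (7), $F$ is injective on $\Omega_r$ whenever $n\alpha\le r$. This gives the lower bound and Part 3. Since $N(W)\ge2$ and $\arctan\alpha\ge\alpha/(1+\alpha)$, Part 2 implies $N(W)=\Theta(1+1/\alpha)$. ∎

**Theorem E.2 (Formal version of Theorem 1.4).** *Suppose that*

- *$n,d\ge1$, $S\succ0$ and $n\alpha\le r$;*
- *coordinates are normalized as in Section 3.2, and $X^*\in\Omega_r$.*

*Then:*

- **Part 1 (Stability).** *For all $X\in\Omega_r$, we have $\|X-X^*\|_n^3\le Cd\,\|F(X)-F(X^*)\|_n$.*
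- **Part 2 (Recovery).** *Given $Y$ with $\|Y-F(X^*)\|_n\le\nu\le1$, the projected iteration reaches error $\epsilon+O((d\nu)^{1/3})$ from any starting point in $\Omega_r$, using $O(d/\epsilon^2)$ evaluations of $F$.*
- **Part 3 (High accuracy).** *Given $F(X^*)$ and $\epsilon\in(0,1/2)$, error $\epsilon$ is reached with $\mathrm{poly}(n,d)\log(1/\epsilon)$ real operations.*
- **Part 4 (Optimality).** *In Part 1, neither the exponent $3$ nor the order of the factor $d$ can be reduced in general, and the radius cannot be raised to $5.1$.*

*Proof.* Part 1 is (7). Parts 2, 3 and 4 are Lemmas C.1, C.2 and D.5, respectively. ∎

**Corollary E.3 (Depth and low rank).**

- **Part 1.** *Consider $L$ layers $X\mapsto V_\ell^\top F_{W_\ell}(X)$, with each $W_\ell$ symmetric positive definite and each $V_\ell$ invertible. There is $r'>0$ such that their composition is injective on $\Omega_{r'}$ and has a $3^{-L}$-Hölder inverse. Neither $r'$ nor the Hölder constant depends on $n$.*
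- **Part 2.** *Let $W=QQ^\top$ have any rank. Among inputs with all $\|Q^\top x_i\|\le r$, the output determines the keys $Q^\top x_i$. If these keys are distinct, it determines $X$.*

**Proof of Part 1.** Layer $\ell$ multiplies the largest token norm by at most $\|V_\ell\|$. For small $r'$, every layer therefore receives inputs covered by Theorem E.2. Apply Part 1 of that theorem $L$ times.

**Proof of Part 2.** Since $Q^\top F_W(X)=F_I(Q^\top X)$, Theorem E.2 determines the keys, and hence $K$ and the $Z_i$. For distinct keys, $K$ is the Gram matrix of the linearly independent vectors $\Phi(Q^\top x_i)$. The linear system $Z_iy_i=\mathbb E_jK_{ij}x_j$ then determines $X$. ∎
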